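# Recovering Communities in the Diverse Multiplex Network Model without Clustering the Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the DIverse MultiPLEx (DIMPLE) network model, each layer is a stochastic block model with a block matrix of its own and with one of $M$ partitions of the $n$ nodes into $K$ communities. Existing methods, including the Sparse Subspace Clustering of Noroozi and Pensky (2022), first sort the layers into groups and then look for communities. We ask whether the $M$ partitions can be recovered when the layers cannot be sorted, because the partitions are too close or the layers too sparse. We show that they can, with no separation condition. For fixed $K$ and $M\ge4$ and edge probabilities of order $\rho=n^{-\alpha}$, $1<\alpha\le2$, the minimax number of layers has the exact order $(n\rho)^{-\lfloor\log_2M\rfloor-1}$, and it is attained in polynomial time. For $\alpha>2$, the cost of doubling $M$ changes from $(n\rho)^{-1}$ to $n(n^2\rho)^{-K/2}$. The reason is algebraic: the tensor power at which a layer can no longer be expressed through layers of other groups is $(K/2)\log_2M+O(K\log K)$. We also show that the partitions can be recovered with $n$ fixed and no bound on $M$.

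## 1 Introduction

A multiplex network records several kinds of relations among the same nodes, with one layer for each kind. The layers often fall into groups with different community structures. In the DIMPLE model of Pensky and Wang (2021), each layer follows a Stochastic Block Model (SBM), the layers in a group share a partition of the nodes, and the matrices of block probabilities vary freely.

Noroozi and Pensky (2022) observed that the probability matrices of a group lie in a low-dimensional subspace determined by its partition. They regress each layer on the others and study the Self-Expressiveness Property, which says that layers from other groups get no weight. Communities are then estimated group by group. Their analysis relies on independent random partitions, which make the subspaces nearly orthogonal, and on degrees of at least logarithmic order. In their simulations, the between-layer clustering error levels off when the number of layers $L$ grows and $n$ stays fixed.

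No method can remove this floor. If $n^2\rho$ is bounded, a constant fraction of the layers are empty, whatever their group. If $n\rho\to0$ and two partitions differ at a single node, that node is isolated in almost every layer. Still, the communities are usually what one wants to know. This suggests the following question.

*Can the community structures of a DIMPLE network be recovered when its layers cannot be clustered, and how many layers does this take?*

Even identifiability is not obvious, since every new layer brings a new unknown block matrix. We obtain three results, all for arbitrary distinct partitions and nonsingular block matrices.

1. **Self-expressiveness without separation.** A layer may be a linear combination of layers from other groups, but its $t$-th tensor power cannot be a combination of theirs once $t$ is about $(K/2)\log_2M$. This power is sharp up to an additive term $O(K\log K)$ (Theorem 1).
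2. **The number of layers.** Let $\rho=n^{-\alpha}$, and let $K$ and $M\ge 4$ be fixed. For $1<\alpha\le2$, the number of layers that is necessary and sufficient for exact recovery has order $(n\rho)^{-\lfloor\log_2M\rfloor-1}$. For $\alpha>2$ it is $[n(n^2\rho)^{-K/2}]^{\log_2M+O(\log K)}$. The upper bounds are attained in polynomial time (Theorems 2 and 3).
3. **A fixed number of nodes.** If all communities have at least $\lceil\sqrt n\rceil+4K+1$ nodes, the partitions can be recovered as $L\to\infty$ for any $\rho>0$ and any $M$ (Theorem 4).

Section 2 describes the model and earlier work. Section 3 develops the procedure, Section 4 states the guarantees, and Section 5 discusses their scope. Appendix A contains the proofs.

## 2 The DIMPLE model

### 2.1 Review of the model

Let $K\ge2$. A partition of $[n]=\{1,\dots,n\}$ into $K$ nonempty communities is described by a labeling $z:[n]\to[K]$, or by the clustering matrix $Z$ with $Z_{ik}=\mathbb I\{z(i)=k\}$. Labelings that differ by a permutation of $[K]$ describe the same partition.

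The layers are independent. Layer $l$ draws a labeling $z^{(l)}$ and a symmetric matrix $B_0^{(l)}\in[0,1]^{K\times K}$ from an unknown joint distribution $\mu$. Its probability matrix is

$$P^{(l)}=Z^{(l)}B^{(l)}(Z^{(l)})^T,\qquad B^{(l)}=\rho B_0^{(l)}. \tag{1}$$

Given $P^{(l)}$, the entries $A^{(l)}_{ij}$, $i<j$, are independent Bernoulli$(P^{(l)}_{ij})$ variables. The matrix $A^{(l)}$ is symmetric and has zero diagonal.

Let $\mathcal Z$ be the set of partitions with positive probability. The law of the block matrix may depend on the partition in any way. When these laws are point masses, (1) is the Mixture Multilayer Stochastic Block Model (MMLSBM). Our objective is to recover $\mathcal Z$ exactly from $A^{(1)},\dots,A^{(L)}$, given an upper bound $M\ge2$ on its size.

Two nodes are *twins* if they share a community in every partition in $\mathcal Z$. There are at most $T=K^M$ classes of twins.

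### 2.2 Notation

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\Pi_T$ for the best rank $T$ approximation, and $\mathbf 1$ for a vector of ones. For $K$-tuples of nodes $I$ and $J$, the matrix $P_{I,J}$ consists of rows $I$ and columns $J$ of $P$, and $Z_I$ consists of rows $I$ of $Z$. The tuple $I$ is a *transversal* of $z$ if it meets every community.

The subspace of a partition is $\overline{\mathcal S}_z=\{ZBZ^T:B=B^T\}$. The total mass of the absolute value of a signed measure $\xi$ is $\|\xi\|_1$. Throughout,

$$d_n=n\rho,\qquad e_n=n^2\rho,\qquad h=\lfloor\log_2M\rfloor+1,\qquad s=\Big\lfloor\log_2\frac{M}{K-1}\Big\rfloor .$$

Positive constants $c$ and $C$ may change from line to line. They depend only on $K$, $M$, $\alpha$ and the constants in Assumptions A1–A3 below.

### 2.3 Review of the existing results

Pensky and Wang (2021), Noroozi and Pensky (2022) and Pensky (2024) estimate each layer separately and need $n\rho\gtrsim\log n$. The weakest sparsity conditions we know for the DIMPLE model are those of Pensky (2025). She clusters the layers perfectly when $n\rho\sqrt L$ and $n\rho\min(n,L)$ exceed powers of $\log n$. Her model is more general than the SBM, but the groups have independent random latent positions and $n^2\rho$ must diverge.

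For the MMLSBM, Jing et al. (2021), Fan et al. (2022) and Lyu, Li and Xia (2023) also work under conditions that allow the layers to be clustered. For a single group, Lei and Lin (2023) recover the communities from a debiased sum of squared adjacency matrices when $L$ exceeds $(n\rho)^{-2}$ by a logarithmic factor. Lei, Zhang and Zhu (2024) give evidence that efficient algorithms need about that many layers. Our first step uses the estimator of Lei and Lin.

General methods for mixtures have exponents that are linear in $M$. Generalized PCA (Vidal, Ma and Sastry, 2005) describes $M$ subspaces by polynomials of degree $M$. Gordon et al. (2024) identify a $\zeta$-separated mixture of $M$ product distributions from $\zeta^{-O(M)}$ samples. Their result does not cover (1), which may have infinitely many product components.

Logarithmic exponents are familiar from population recovery, where binary strings are observed through a known noisy channel (Wigderson and Yehudayoff, 2016), and from mixtures of subcubes (Chen and Moitra, 2019). The halving argument of Lemma 1 and the parity example in Theorem 3(a) are standard in that literature; see also Frankl and Pach (1983). In our problem the channel is unknown and changes with every observation. We remove it by the multiplicativity of the determinant, a device used in phylogenetics by Steel (1994) and in peer prediction by Kong (2020).

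## 3 Recovery Procedure

### 3.1 Removing the block matrices

Linear self-representation can fail when the partitions are arbitrary. Let $K=3$, let $x_k$ be the indicator vector of community $k$, and consider

$$P=\tfrac14\big(\mathbf 1\mathbf 1^T+x_1\mathbf 1^T+\mathbf 1x_1^T\big)+\tfrac14x_2x_2^T .$$

Its block matrix is nonsingular. The first summand lies in the subspace of any partition that keeps community 1, and the second in the subspace of any partition that keeps community 2. Hence two other groups can represent $P$ exactly.

We therefore turn to nonlinear functions of a layer. If $P=ZBZ^T$, then

$$\det P_{I,J}=\det B\cdot\det Z_I\cdot\det Z_J , \tag{2}$$

and $\det Z_I=0$ unless $I$ is a transversal. Suppose that $I$ is a transversal, and label the communities so that $Z_I$ is the identity. If $I(i,k)$ denotes $I$ with its $k$-th entry replaced by node $i$, then

$$\det Z_{I(i,k)}=\mathbb I\{z(i)=k\}. \tag{3}$$

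A product of an even number $r$ of determinants thus tests the labels of several nodes at once, and the block matrix enters only through the positive weight $(\det B)^r$. Averaging over the layers gives marginals of a weight function supported on $\mathcal Z$.

For $w:[K]^p\to\mathbb R$, a *marginal of order* $j$ is the sum of $w(x)$ over all $x$ with prescribed values in $j$ given coordinates.

**Lemma 1.** *If $w\ne0$ has fewer than $2^{j+1}$ nonzero values, then one of its marginals of order at most $j$ is nonzero.*

### 3.2 Finding pools of twins

From now on $\rho=n^{-\alpha}$ with $\alpha>1$, except in Theorems 1 and 4. Single entries of $A^{(l)}$ are too noisy to be used in (2), so we replace the nodes of $I$ and $J$ by large sets that consist mostly of twins. Algorithm 1 finds such sets from the first $L_1=\lfloor L/2\rfloor$ layers.

> **Algorithm 1. Finding the pools**
>
> **Input:** $A^{(1)},\dots,A^{(L_1)}$; $K$, $M$, $\rho$; a parameter $\pi_0$.
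>
> **Output:** Disjoint sets of nodes, called pools.
>
> **Steps:**
>
> 1. Let $\Delta=\lceil2+4/(\alpha-1)\rceil$. Let $X_l$ be $(A^{(l)})^2$ with its diagonal set to zero. If layer $l$ has a degree larger than $\Delta$, set $X_l=0$ instead.
> 2. Compute $\widehat\Gamma_0=(L_1n\rho^2)^{-1}\sum_{l\le L_1}X_l$ and $\widehat\Gamma=\Pi_T(\widehat\Gamma_0)$.
> 3. Split the rows of $\widehat\Gamma$ into at most $T$ clusters by 2-approximate $k$-means.
> 4. Return the clusters with at least $\pi_0n/T^2$ nodes.

For fixed $T$, Step 3 can be carried out in polynomial time by trying all $T$-tuples of rows as centers.

### 3.3 Finding the community structures

The number of determinants will be the even integer

$$r=2\lceil h/2\rceil\ \ \text{if }\alpha\le2,\qquad r=2\lceil(h+1)/4\rceil\ \ \text{if }\alpha>2. \tag{4}$$

In both cases $h<2r$. Let $N=\lfloor\pi_0n/(4rT^2)\rfloor$.

A *frame* is an ordered $K$-tuple $V=(V_1,\dots,V_K)$ of distinct pools. A *query* of order $j\le h$ is a list $Q=((U_1,k_1),\dots,(U_j,k_j))$, where $k_a\in[K]$ and the $U_a$ are disjoint nonempty sets of at most $N$ nodes. It asks whether each $U_a$ lies in the same community as the bulk of $V_{k_a}$.

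Given $V$ and $Q$, choose by a fixed rule disjoint sets $W_{a,k}\subset V_k$, $a\in[2r]$, $k\in[K]$, that have $N$ nodes each and avoid $U_1,\dots,U_j$. Then, for each $a\le j$, replace $W_{a,k_a}$ by $U_a$. Define

$$\Phi_{V,Q}(A)=\prod_{a=1}^r\det\big[\bar A(W_{a,k},W_{r+a,k'})\big]_{k,k'=1}^K,\qquad 
\bar A(W,W')=\frac{\sum_{i\in W,\,i'\in W'}A_{ii'}}{\rho\,|W|\,|W'|}. \tag{5}$$

For $\alpha\le2$, each determinant contains at most one query set. For $\alpha>2$ every additional edge is costly, and both the rows and the columns carry queries.

> **Algorithm 2. Finding the community structures**
>
> **Input:** The remaining layers; the pools; $K$, $M$, $\rho$, $\pi_0$; a threshold $w_0$.
>
> **Output:** A set $\widehat{\mathcal Z}$ of partitions.
>
> **Steps.** Start with $\widehat{\mathcal Z}=\emptyset$. For every frame $V$:
>
> 1. For all nodes $i\ne i'$, estimate the mean of $\sum_{k\ne k'}\Phi_{V,((\{i\},k),(\{i'\},k'))}$ by the median of $\lceil32\log n\rceil$ batch means. Join $i$ and $i'$ if the estimate is below $w_0/2$.
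> 2. Let $C_1,\dots,C_p$ be the connected components of the resulting graph, and skip the frame if $p>T$. Let $U_a$ be the first $\min(|C_a|,N)$ nodes of $C_a$.
> 3. Compute the sample mean of $\Phi_{V,Q}$ for every query of order at most $h$ formed from $U_1,\dots,U_p$.
> 4. Among functions on $[K]^p$ with at most $M$ nonzero values, find $\hat w$ that minimizes the largest discrepancy between these means and the corresponding marginals.
> 5. For every $x$ with $\hat w(x)>w_0/2$, add to $\widehat{\mathcal Z}$ the partition that gives label $x_a$ to the nodes of $C_a$.

Step 4 consists of a bounded number of linear programs of bounded size. For fixed $K$ and $M$, the whole procedure takes time polynomial in $n$ and $L$. It never assigns a layer to a group.

## 4 Theoretical guarantees

### 4.1 Assumptions

Theorems 2 and 3 use the following assumptions, in which $\sigma,\varpi,\pi_0$ are positive constants.

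**A1.** The smallest singular value of $B_0^{(l)}$ is at least $\sigma$.

**A2.** The set $\mathcal Z$ has at most $M$ elements, each with probability at least $\varpi$.

**A3.** Every community of every partition in $\mathcal Z$ has at least $\pi_0n$ nodes.

**A4.** Every class of twins has at least $\nu=\nu_n$ nodes.

Assumptions A1–A3 correspond to the conditioning and balance assumptions of Noroozi and Pensky (2022). Assumption A4 is void when $\nu=1$, which is the main case. It serves only to show how the rate improves when the partitions differ on larger sets, and the algorithms do not use $\nu$.

### 4.2 Self-expressiveness without separation

Let $\mathcal Z$ be a set of partitions and let $z_0\in\mathcal Z$. We say that $P\in\overline{\mathcal S}_{z_0}$ has a *foreign representation of order* $t$ if

$$\mathrm{vec}(P)^{\otimes t}\in\mathrm{Span}\big\{\mathrm{vec}(P')^{\otimes t}:\ P'\in\overline{\mathcal S}_z,\ z\in\mathcal Z\setminus\{z_0\}\big\}.$$

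**Theorem 1.**

*(a) If $|\mathcal Z|\le M$ and $t\ge K\lceil h/2\rceil$, then no $P$ with a nonsingular block matrix has a foreign representation of order $t$.*

*(b) Let $M\ge2(K-1)$ and $n\ge K(s+1)$. There are a set $\mathcal Z$ with $|\mathcal Z|\le M$ and a probability matrix $P$ with a nonsingular block matrix that has a foreign representation of every order $t<Ks/2$.*

The logarithmic dependence on $M$ uses the fact that the subspaces come from partitions. For the subspaces spanned by $u_mu_m^T$, where $u_1,\dots,u_M$ are distinct directions in a plane, foreign representations exist whenever $2t+2\le M$.

### 4.3 The number of layers

For $j\ge0$ and $1\le u\le n$, put

$$v_j(u)=\begin{cases}\big(1+(u\,d_n)^{-1}\big)^j,&1<\alpha\le2,\\[2pt](n/u)^j\,e_n^{-Kr},&\alpha>2.\end{cases}$$

**Theorem 2.** *Let A1–A4 hold, and run Algorithms 1 and 2 with $w_0=\varpi\sigma^{Kr}$. If $n\ge C$, $\varepsilon\in(0,1)$ and*

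$$L\ge C\big[v_2(1)\log n+\varepsilon^{-1}v_h(\nu)\big], \tag{6}$$

*then $\mathbb P(\widehat{\mathcal Z}=\mathcal Z)\ge1-\varepsilon-2/n$.*

For independent random partitions, as in Noroozi and Pensky (2022), one has $\nu\asymp n$ with high probability. For $1<\alpha\le2$, it then suffices that $L\ge C(n\rho)^{-2}\log n$. This includes $\alpha=2$, where the expected number of edges per layer is bounded.

Let $L^*$ be the smallest $L$ for which some estimator, efficient or not, recovers $\mathcal Z$ with probability at least $3/4$ under every $\mu$ satisfying A1–A4.

**Theorem 3.** *Let $\varpi\le1/(3M)$, $\pi_0\le1/(2K)$ and $1\le\nu\le n/(4Kh)$.*

*(a) If $1<\alpha\le2$ and $\sigma\le1$, then $L^*\ge c\,(\nu d_n)^{-h}$. This holds even if all layers have the same known block matrix.*

*(b) Let $M\ge2(K-1)$. There is $\sigma_{K,M}>0$ such that, if $\alpha>2$ and $\sigma\le\sigma_{K,M}$, then $L^*\ge c\,(n/\nu)^s\,e_n^{-Ks/2}$.*

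Take $\nu=1$ and $\varepsilon=1/8$, and note that $2r\le h+4$ when $\alpha>2$. The two theorems then give the following.

**Corollary 1.** *Let $\nu=1$, let $n$ be large, and let the conditions of the corresponding part of Theorem 3 hold.*

*(a) If $1<\alpha\le2$ and $M\ge4$, then*

$$L^*\asymp(n\rho)^{-\lfloor\log_2M\rfloor-1}.$$

*For $M=2,3$, the same holds up to a factor $\log n$.*

*(b) If $\alpha>2$ and $b_n=n(n^2\rho)^{-K/2}$, then $c\,b_n^{\,s}\le L^*\le C\,b_n^{\,h+4}$.*

When $\alpha\le2$, the unknown block matrices cost only a constant factor in (a). When $\alpha>2$, most layers are empty. In the worst case the groups can then be told apart only through the rare layers that have about $(K/2)\log_2M$ edges.

**Remark 1.** If the block matrices are known to be positive definite, Corollary 1(b) holds with $b_n=n(n^2\rho)^{-(K-1)/2}$. The proof is in Section A.5.

### 4.4 A fixed number of nodes

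If $M$ is large compared with $n$, there may be no twins at all. Nevertheless, every partition has an exactly unbiased detector.

**Theorem 4.** *Let every community of $z$ have at least $q=\lceil\sqrt n\rceil+4K+1$ nodes. There are an even integer $r_z$ and a polynomial $\Psi_z$ such that, for every SBM with labeling $z':[n]\to[K]$ and block matrix $B$,*

$$\mathbb E\,\Psi_z(A)=(\det B)^{r_z}\;\mathbb I\{z'\text{ and }z\text{ describe the same partition}\}. \tag{7}$$

*Consequently, fix $n$, $\rho>0$ and any $\mu$ with nonsingular block matrices and communities of at least $q$ nodes. Among the partitions with communities of at least $q$ nodes, select those with $L^{-1}\sum_l\Psi_z(A^{(l)})>L^{-1/4}$. The selected set equals $\mathcal Z$ with probability tending to one as $L\to\infty$.*

For balanced communities, the size condition holds once $n$ exceeds a constant multiple of $K^2$. The number of groups may be exponential in $n$.

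## 5 Discussion

Between-layer clustering is not a prerequisite for community detection in the DIMPLE model. The partitions can be recovered however close they are and however sparse the layers are. The price is a number of layers whose exponent grows like $\log_2M$, and this growth is unavoidable. The case $\alpha\le1$ reduces to ours by deleting edges at random, so that $L\ge n^{\delta}$ suffices there for any fixed $\delta>0$.

The results have several limitations. Theorem 2 treats $K$ and $M$ as constants and takes $\rho$, $\sigma$, $\varpi$ and $\pi_0$ as known. Its constants are large, and we make no claim about performance on networks of moderate size. The two exponents in Corollary 1(b) differ by up to $\log_2(K-1)+6$. Finally, Theorem 3(b) uses a conditioning constant that depends on $M$, and we do not know the best exponent when $\sigma$ is held fixed as $M$ grows.

## A Proofs

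### A.1 Proof of Theorem 1

**Part (a).** Let $P=Z_0BZ_0^T$ with $\det B\ne0$, and fix a transversal $I$ of $z_0$. Let $\mathcal Z_I$ consist of the partitions in $\mathcal Z$ that have $I$ as a transversal, labeled so that $Z_I$ is the identity.

Since $|\mathcal Z_I|<2^h$, Lemma 1 shows that a function on $\mathcal Z_I$ is determined by its marginals of order at most $h-1$. By duality, the indicator of $z_0$ on $\mathcal Z_I$ is a linear combination of products $\prod_{a\le j}\mathbb I\{z(i_a)=k_a\}$ with $j\le h-1$.

For each such product, take the tuples $I(i_a,k_a)$ and add copies of $I$ until there are $2\lceil h/2\rceil$ tuples. At least one copy is added. Pair the tuples and multiply the determinants (2). The result vanishes on $\overline{\mathcal S}_z$ for $z\in\mathcal Z\setminus\mathcal Z_I$. By (3), at $ZB'Z^T$ with $z\in\mathcal Z_I$ it equals $(\det B')^{\lceil h/2\rceil}$ times the product of indicators.

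The linear combination is therefore a homogeneous polynomial of degree $K\lceil h/2\rceil$ that vanishes on all foreign subspaces but not at $P$. Multiplying by a power of a linear form that is nonzero at $P$ raises the degree to $t$. A homogeneous polynomial of degree $t$ is a linear functional of $\mathrm{vec}(P)^{\otimes t}$, which proves (a).

**Part (b).** We use a construction that also yields Theorem 3(b). For $\lambda\in(0,1]^{K-1}$, define $P(z,\lambda)=ZB(\lambda)Z^T$ by

$$P(z,\lambda)_{ij}=\frac14\Big[1+\lambda_1(Z_{i1}+Z_{j1})+\sum_{k=2}^{K-1}\lambda_k^2Z_{ik}Z_{jk}\Big]. \tag{8}$$

The entries lie in $[0,1]$. Subtracting the last row and column of $B(\lambda)$ from the others gives $\det B(\lambda)=-4^{-K}\prod_k\lambda_k^2\ne0$.

Fix a labeling $z_0$ with nonempty communities. For each $k\le K-1$, let $U_{k,1},\dots,U_{k,s}$ be disjoint nonempty subsets of community $k$ that do not exhaust it. For $S\subset[s]$, let $z_{k,S}$ be obtained from $z_0$ by moving the sets $U_{k,u}$, $u\in S$, to community $K$. Then $z_{k,\emptyset}=z_0$, and altogether there are $1+(K-1)(2^s-1)\le M$ distinct partitions.

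**Proposition 1.** *There are $\beta\in(0,1/2]$ and finitely supported signed measures $\tau_1,\dots,\tau_{K-1}$ on $[\beta,1]^{K-1}$, depending only on $K$ and $s$, with $\|\tau_k\|_1\le2$ and $\sum_k\tau_k=\delta_{\beta\mathbf 1}$, for which the following holds. The signed measure*

$$\xi=\sum_{k=1}^{K-1}\sum_{S\subset[s]}(-1)^{|S|}\,\delta_{z_{k,S}}\otimes\tau_k$$

*integrates a monomial $F$ in the entries of $P(z,\lambda)$ to zero if either*

*(i) the degree of $F$ is less than $Ks/2$, or*

*(ii) for every $k$, some set $U_{k,u}$ contains none of the nodes that occur in $F$.*

**Proof.** Let

$$\mathcal A=\Big\{a\in\mathbb Z_{\ge0}^{K-1}:\ a_1+\tfrac12\sum_{k\ge2}a_k<Ks/2\Big\}.$$

Every $a\in\mathcal A$ has a coordinate smaller than $s$. Let $\kappa(a)$ be the index of the first such coordinate.

The monomials $\lambda^a$, $a\in\mathcal A$, are linearly independent on some finite subset of $[1/2,1]^{K-1}$. For $k\ge2$, we can therefore choose $\tau_k$ on that subset with

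$$\int\lambda^a\,d\tau_k=\beta^{|a|}\,\mathbb I\{\kappa(a)=k\},\qquad a\in\mathcal A, \tag{9}$$

where $|a|=\sum_ka_k$, and we can let $\tau_k$ depend linearly on the right-hand side. If $\kappa(a)\ge2$, then $|a|\ge1$. Hence $\sum_{k\ge2}\|\tau_k\|_1\le1$ when $\beta$ is small. Put $\tau_1=\delta_{\beta\mathbf 1}-\sum_{k\ge2}\tau_k$. Then (9) also holds for $k=1$.

The alternating sum over $S$ annihilates any function that, for some $u$, does not depend on whether $u\in S$. This proves the claim under (ii).

Under (i), expand $F$ by (8). Each term is a multiple of $\lambda^a$ with $a\in\mathcal A$, and it contains $a_k$ factors from column $k$ of $Z$ for each $k\le K-1$. Column $K$ does not occur. Fix a term and an index $k$.

- If $a_k\ge s$, then $\kappa(a)\ne k$, and $\tau_k$ annihilates the term by (9).
- If $a_k<s$, then the factors from column $k$ miss some set $U_{k,u}$. The other factors are the same for all $z_{k,S}$, so the alternating sum annihilates the term. ∎

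The restriction of $\xi$ to $z=z_0$ is a unit mass at $\lambda=\beta\mathbf 1$. By (i), $\int\mathrm{vec}(P(z,\lambda))^{\otimes t}\,d\xi=0$ for $t<Ks/2$. This identity is a foreign representation of $P(z_0,\beta\mathbf 1)$. Taking the sets $U_{k,u}$ to be single nodes proves (b). ∎

### A.2 Proof of Theorem 2

We use two lemmas, proved in Section A.5. The constants $C$ in them do not depend on $\eta$.

**Lemma 2.** *For every sufficiently small $\eta>0$, there is $C_\eta$ such that, if $n\ge C_\eta$ and $L\ge C_\eta d_n^{-2}\log n$, then the following holds with probability at least $1-1/n$.*

*(i) All but at most $C\eta n$ nodes of each pool lie in one class of twins, called its core.*

*(ii) Every community of every $z\in\mathcal Z$ contains the core of a pool.*

Condition on the first $L_1$ layers, and suppose that (i) and (ii) hold. Call $z\in\mathcal Z$ *compatible* with a frame $V$ if the cores of $V_1,\dots,V_K$ lie in different communities of $z$. In that case, label these communities $1,\dots,K$ in the same order. Let

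$$w(z)=\mathbb E\big[(\det B_0^{(l)})^r\,\mathbb I\{\text{layer } l\text{ has partition }z\}\big].$$

This weight does not depend on the labeling. Since $r$ is even, A1 and A2 give $w(z)\ge w_0$.

**Lemma 3.** *Let $Q$ be a query of order $j$ whose sets have at least $u$ nodes. Suppose that each of its sets lies inside one community of every compatible partition. Then*

$$\Big|\mathbb E\,\Phi_{V,Q}-\sum_{z\text{ compatible}}w(z)\prod_{a\le j}\mathbb I\{z(U_a)=k_a\}\Big|\le C\eta,\qquad\mathbb E\,\Phi_{V,Q}^2\le Cv_j(u). \tag{10}$$

Since $2M<2^{h+1}$, Lemma 1 shows that the marginals of order at most $h$ determine a function on $[K]^p$ with a given support of size at most $2M$. For $p\le T$ there are finitely many such supports. Hence there is $\Lambda=\Lambda(K,M)\ge1$ such that every function $f$ on $[K]^p$ with at most $2M$ nonzero values satisfies

$$\max_x|f(x)|\le\Lambda\max\{|m|:\ m\text{ is a marginal of }f\text{ of order at most }h\}. \tag{11}$$

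Put $\gamma=w_0/(8\Lambda K^2)$, and fix $\eta$ so small that the bias in (10) is at most $\gamma$. Condition (6) implies the condition of Lemma 2, because $d_n^{-2}=n^2e_n^{-2}\le v_2(1)$ in both regimes.

*Steps 1 and 2.* Write $i\sim i'$ if $i$ and $i'$ share a community in every partition compatible with $V$. By (10), the mean estimated in Step 1 is at most $w_0/8$ if $i\sim i'$, and at least $7w_0/8$ otherwise. The variance of the statistic is at most $Cv_2(1)$.

By (6) and Chebyshev's inequality, each batch mean has error above $w_0/8$ with probability at most $1/4$. By Hoeffding's inequality, the median has such an error with probability at most $n^{-4}$. There are at most $T^K$ frames and $n^2$ pairs. So, with probability at least $1-1/n$, the components $C_a$ are exactly the classes of $\sim$ for all frames. These classes are unions of classes of twins. Hence $p\le T$ and $|U_a|\ge\min(\nu,N)\ge c\nu$.

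*Steps 3 to 5.* Consider the queries formed from the true classes of $\sim$. They do not depend on the second half of the layers, and their number over all frames is bounded. By (6), (10) and Chebyshev's inequality, with probability at least $1-\varepsilon$ all their sample means are within $\gamma$ of their expectations.

Regard $w$ as a function on $[K]^p$ supported on the compatible partitions. Its marginals are within $2\gamma$ of the sample means, and by minimality so are those of $\hat w$. Therefore (11) gives

$$\max_x|\hat w(x)-w(x)|\le4\Lambda\gamma\le w_0/8 .$$

Step 5 thus returns exactly the partitions compatible with $V$. By Lemma 2(ii), every $z\in\mathcal Z$ is compatible with some frame, so $\widehat{\mathcal Z}=\mathcal Z$. ∎

### A.3 Proof of Theorem 3

We construct distributions $\mu$ and $\mu'$ that satisfy A1–A4 and have different sets of partitions. Let $\mathbb P$ and $\mathbb P'$ be the corresponding laws of one layer. If an estimator succeeds with probability at least $3/4$ under both, then the laws of $L$ layers are at total variation distance at least $1/2$. By subadditivity,

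$$L\,\|\mathbb P-\mathbb P'\|_1\ge1. \tag{12}$$

Start from a labeling $z_0$ whose communities have at least $\lfloor n/K\rfloor$ nodes. We will move at most $h$ sets of $\nu$ nodes out of any one community, which leaves at least $n/(2K)$ nodes in place. So A3 and A4 will hold.

Given $m$ disjoint sets of $\nu$ nodes, the number of graphs with $j$ edges that touch all of them is at most

$$\frac{(2j)^m\,\nu^m\,n^{2j-m}}{2^j\,j!}. \tag{13}$$

Indeed, the $2j$ endpoints of a graph can be listed in $2^jj!$ ways, and in each list every one of the $m$ sets occupies at least one position.

**Part (a).** We may assume that $\nu d_n\le1$, since the claim is trivial otherwise. Fix any $B_0$ satisfying A1, and disjoint sets $U_1,\dots,U_h$ of $\nu$ nodes in community 1. For $S\subset[h]$, let $z_S$ move the sets $U_a$, $a\in S$, to community 2. Let $\mu$ and $\mu'$ be uniform over the $z_S$ with $|S|$ even and odd, respectively. Each has $2^{h-1}\le M$ partitions.

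Let $\mathcal D$ be the set of node pairs that touch $\bigcup_aU_a$. The law of the edges outside $\mathcal D$ does not depend on $S$. For a pair in $\mathcal D$, write the Bernoulli law as $\delta_0+P_{ij}(\delta_1-\delta_0)$, and expand the product. The law of the layer given $S$ becomes

$$\sum_{H\subset\mathcal D}\rho^{|H|}\,m_H(S)\,\zeta_H,\qquad m_H(S)=\prod_{\{i,j\}\in H}B_0\big(z_S(i),z_S(j)\big)\in[0,1], \tag{14}$$

where the signed measure $\zeta_H$ does not depend on $S$ and $\|\zeta_H\|_1=2^{|H|}$.

If $H$ misses some $U_a$, then $m_H$ has the same mean over even and over odd $S$. Every other $H$ contains a subgraph with at most $h$ edges that touches all the $U_a$. Using (13), $|\mathcal D|\le h\nu n$ and $e_n\ge1$, we obtain

$$\|\mathbb P-\mathbb P'\|_1\le(1+2\rho)^{h\nu n}\Big(\frac\nu n\Big)^h\sum_{j\le h}(2j)^he_n^{\,j}\le C\Big(\frac{\nu e_n}{n}\Big)^h=C(\nu d_n)^h .$$

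Together with (12), this proves (a).

**Part (b).** Apply Proposition 1 with sets $U_{k,u}$ of $\nu$ nodes. Let $\xi_+$ and $\xi_-$ be the positive and negative parts of $\xi$. They have equal mass, because $\xi$ annihilates constants. Add to both a unit mass at $(z,\mathbf 1)$ for every partition $z\ne z_0$ of the construction. Normalize to obtain $\mu$ and $\mu'$, with $B_0=B(\lambda)$.

The partition $z_0$ occurs under $\mu$ but not under $\mu'$. Before normalization, every partition that occurs has mass between 1 and 3, so A2 holds. Only finitely many values of $\lambda$ are used, and they depend only on $K$ and $M$. So A1 holds with some $\sigma_{K,M}>0$.

Now expand as in (14), with $\mathcal D$ the set of all pairs. By Proposition 1, a graph $H$ contributes to $\mathbb P-\mathbb P'$ only if $|H|\ge Ks/2$ and $H$ touches all of $U_{k,1},\dots,U_{k,s}$ for some $k$. By (13) and $e_n\le1$,

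$$\|\mathbb P-\mathbb P'\|_1\le(K-1)\Big(\frac\nu n\Big)^s\sum_{j\ge Ks/2}\frac{(2j)^s\,e_n^{\,j}}{j!}\le C\Big(\frac\nu n\Big)^se_n^{Ks/2}.$$

Together with (12), this proves (b). ∎

### A.4 Proof of Theorem 4

We construct pairs $(I,J)$ of disjoint transversals of $z$ such that no two of the rectangles $I\times J$ share an unordered pair of nodes.

Choose distinct nodes $a_{u,k}$, $u\in\mathbb Z/q\mathbb Z$, in each community $k$. Call $R_u=(a_{u,1},\dots,a_{u,K})$ the $u$-th row. For each $u$ and each $0\le k\le K-1$, take the pair

$$I_{u,k}=(a_{u+1,1},\dots,a_{u+1,k},a_{u,k+1},\dots,a_{u,K}),\qquad J_{u,k}=R_{u+2k+2}.$$

Its rectangle joins row $v=u+2k+2$ only to rows $v-2k-1$ and $v-2k-2$. Since $q>4K$, an unordered pair of rows at cyclic distance at most $2K$ determines $v$ and $k$. These rectangles are therefore disjoint.

There remain $q(q-4K-1)/2\ge n/2+2$ pairs of rows at cyclic distance greater than $2K$. Distribute the nodes outside the rows among these pairs, at most two to a pair, leaving at least one pair unused. If $i$ and $j$ are assigned to $\{u,v\}$, take $I=R_u(i,z(i))$ and $J=R_v(j,z(j))$. If only $i$ is assigned, take $J=R_v$. Each new rectangle uses only pairs between rows $u$ and $v$ and pairs that contain $i$ or $j$, so all rectangles remain disjoint. If necessary, add $(R_u,R_v)$ for an unused pair of rows to make the total number $r_z$ even.

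Set $\Psi_z(A)=\prod_{(I,J)}\det A_{I,J}$. This polynomial is multilinear in independent off-diagonal entries. By (2),

$$\mathbb E\,\Psi_z(A)=(\det B)^{r_z}\prod_{(I,J)}\det Z'_I\,\det Z'_J .$$

The product vanishes unless all the tuples are transversals of $z'$, so suppose that they are. Two transversals that differ in one position have nodes of the same community in that position. Applying this to the chain $I_{u,0},\dots,I_{u,K-1},I_{u+1,0}$ gives $z'(a_{u,k})=z'(a_{u+1,k})$ for all $u$ and $k$. Applying it to $R_u$ and $R_u(i,z(i))$ places each remaining node $i$ with $a_{u,z(i)}$.

Thus $z'$ and $z$ describe the same partition. All the matrices $Z'_I$ and $Z'_J$ are then one and the same permutation matrix, and the product equals one. This proves (7).

For fixed $n$, there are finitely many statistics $\Psi_z$, and they are bounded. By (7), their means are positive for $z\in\mathcal Z$ and zero otherwise. The second claim follows from Chebyshev's inequality. ∎

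### A.5 Proofs of supplementary statements

**Proof of Lemma 1.** Start with the support of $w$. While at least two points remain, choose a coordinate on which they are not all equal, and keep the points with the least frequent value that occurs there. Each step keeps at least one point and at most half of the points. After at most $j$ steps a single point $x$ remains, and the corresponding marginal equals $w(x)\ne0$. ∎

**Proof of Lemma 2.** Let $\Gamma=\mathbb E[(P^{(l)})^2]/(n\rho^2)$. Its entry $\Gamma_{ij}\in[0,1]$ depends only on the classes of twins of $i$ and $j$. In particular, $\Gamma$ has at most $T$ distinct rows.

*Bias.* Without the truncation at $\Delta$, the matrices $\mathbb E\widehat\Gamma_0$ and $\Gamma$ differ by at most $2/n$ off the diagonal and by at most one on it. A layer is truncated with probability at most $nd_n^\Delta\le d_n^2n^{-3}$, and the untruncated matrix has norm at most $n^2$. Hence $\|\mathbb E\widehat\Gamma_0-\Gamma\|\le4$.

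*Fluctuations.* Bounding norms by row sums gives $\|X_l\|\le\Delta^2$. The $i$-th row sum of $\mathbb EX_l^2$ is at most the expected number of walks of length four from $i$ that visit at least three nodes. A walk that visits $m$ nodes uses at least $m-1$ distinct edges. Since $d_n\le1$, it follows that $\|\mathbb EX_l^2\|\le Cd_n^2$.

We use the matrix Bernstein inequality (Tropp, 2012). For independent, centered, symmetric $n\times n$ matrices $Y_l$ with $\|Y_l\|\le R$ and $\|\sum_l\mathbb EY_l^2\|\le v$, it states that

$$\mathbb P\Big(\Big\|\sum_lY_l\Big\|\ge x\Big)\le2n\exp\Big(-\frac{x^2}{2v+2Rx/3}\Big).$$

Take $Y_l=X_l-\mathbb EX_l$ and $x=\eta L_1d_n^2$. For large $C_\eta$, we get $\|\widehat\Gamma_0-\Gamma\|\le2\eta n$ with probability at least $1-1/n$.

On this event, $\widehat\Gamma-\Gamma$ has rank at most $2T$ and norm at most $4\eta n$. Let $\check\Gamma$ be obtained from $\widehat\Gamma$ by replacing each row with its $k$-means center. Since $\Gamma$ is feasible for the $k$-means problem,

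$$\|\check\Gamma-\Gamma\|_F\le(1+\sqrt2)\|\widehat\Gamma-\Gamma\|_F\le C\eta n. \tag{15}$$

*Separation.* If $i$ and $j$ are not twins, then A1–A3 give

$$\Gamma_{ii}-2\Gamma_{ij}+\Gamma_{jj}=\frac{\mathbb E\|P^{(l)}(i,:)-P^{(l)}(j,:)\|^2}{n\rho^2}\ge2c_0,\qquad c_0=\varpi\pi_0\sigma^2 .$$

So rows $i$ and $j$ of $\Gamma$ differ by at least $c_0$ throughout the class of $i$ or throughout the class of $j$.

Suppose that a cluster contains $m$ nodes from each of two classes. Pairing these nodes shows that $\|\check\Gamma-\Gamma\|_F^2\ge m^2c_0^2/2$. By (15), $m\le C\eta n$. As there are at most $T$ classes, this proves (i).

Every community contains a class with at least $\pi_0n/T$ nodes, and at least $\pi_0n/T^2$ of them lie in one cluster. That cluster is a pool, and for small $\eta$ the class must be its core. This proves (ii). ∎

**Proof of Lemma 3.** Condition on the pair $(z,B_0)$ of the layer. The sets $W_{a,k}$ are disjoint, so all the entries in (5) are independent. Let $F_a$ be the $K\times K$ matrix whose $k$-th row lists the proportions of the communities of $z$ in $W_{a,k}$. The $a$-th matrix in (5) has mean $F_aB_0F_{r+a}^T$. Therefore

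$$\mathbb E[\Phi_{V,Q}\mid z,B_0]=(\det B_0)^r\prod_{a=1}^{2r}\det F_a .$$

By Lemma 2(i) and $N\ge cn$, each row that does not come from a query set is within $C\eta$ of the indicator of the community that contains the corresponding core.

If $z$ is not compatible, then $F_{2r}$, which contains no query set, has two nearly equal rows, and $|\det F_{2r}|\le C\eta$. If $z$ is compatible, then $\det F_a$ is within $C\eta$ of $\mathbb I\{z(U_a)=k_a\}$ for $a\le j$, and within $C\eta$ of one for $a>j$. All factors are bounded, so the first inequality in (10) follows.

For the second inequality, expand $\Phi_{V,Q}$ into $(K!)^r$ monomials. Each is a product of $Kr$ independent entries, in which every set $W_{a,k}$ occurs once. Each entry satisfies

$$\mathbb E\big[\bar A(W,W')^2\mid z,B_0\big]\le1+(\rho|W||W'|)^{-1}.$$

If $\alpha\le2$, then $j\le h\le r$, so no entry involves two query sets. The bound is at most $C$ for an entry without a query set, and at most $C(1+(ud_n)^{-1})$ for each of the other $j$ entries.

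If $\alpha>2$, the bound is at most $2e_n^{-1}(n/|W|)(n/|W'|)$ for every entry, and the product is at most $C(n/u)^je_n^{-Kr}$.

In both cases the Cauchy–Schwarz inequality completes the proof. ∎

**Proof of Remark 1.** For the upper bound, replace the determinant in (5) by

$$g(X)=\det(X+\mathbf 1\mathbf 1^T)-\det X=\mathbf 1^T\mathrm{adj}(X)\mathbf 1 .$$

For matrices $F,F'$ with unit row sums, $g(FB_0F'^T)=g(B_0)\det F\det F'$. If $B_0$ is positive definite, then $g(B_0)=\det B_0\cdot\mathbf 1^TB_0^{-1}\mathbf 1\ge\sigma^K$, because $\|B_0\|\le K$. Each monomial of $g$ has $K-1$ entries, in distinct rows and columns. Hence Lemma 3 and Theorem 2 hold for $\alpha>2$ with $e_n^{-(K-1)r}$ in place of $e_n^{-Kr}$. The inequality $d_n^{-2}\le v_2(1)$ remains valid since $(K-1)r\ge2$.

For the lower bound, replace the term $\lambda_1(Z_{i1}+Z_{j1})$ in (8) by $\lambda_1^2Z_{i1}Z_{j1}$. This makes $B(\lambda)$ positive definite. The proofs of Proposition 1 and Theorem 3(b) then apply with $\mathcal A=\{a:|a|<(K-1)s\}$ and with $(K-1)s/2$ in place of $Ks/2$. ∎
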